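# Multilayer Graph Clustering without Layer Weights: Optimal Error and Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex layer aggregation can reveal the clusters of a multilayer graph when the layer weights are well chosen. This paper determines the cost of not knowing the weights. We consider $n$ nodes and $L$ possibly very sparse layers, with arbitrary edges within clusters and random edges between them. The noise levels and the number of clusters are unknown. For a signal-to-noise ratio (SNR) that dominates that of every convex aggregation, we give a polynomial-time algorithm that finds the number of clusters and misclassifies $O(L/\mathrm{SNR})$ nodes whenever $\mathrm{SNR}\ge C\sqrt L\log^7 n$. This error is minimax optimal up to a constant, although on the hard instances an oracle holding the right weights makes no error. The threshold $\sqrt L$ matches a low-degree lower bound up to logarithmic factors. It was previously attained under stochastic block models, in which all edges are random.

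## I. Introduction

A multilayer graph records several relations, or several snapshots of one relation, on a single set of nodes. The layers are often numerous, and each may be too sparse to be clustered alone. The usual remedy is to cluster a weighted average of them. Its success depends on the weights, which must be chosen without labels.

Chen and Hero [1] studied this method in a model where within-cluster edges are arbitrary and only between-cluster edges are random. For fixed weights, they exhibited a critical noise level for spectral graph clustering (SGC). They also proposed an algorithm, MIMOSA, that tries a one-parameter family of weights and tests each resulting partition. It is not known to find good weights when they exist. This leaves the question behind their work open: if some unknown combination of the layers reveals the clusters, can the clusters be found efficiently, and how accurately?

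The table below gives our answer for clusters of linear size. Logarithmic factors in the thresholds are suppressed, and the upper bound in the second row is for noise degree at least one per layer.

| SNR | Worst-case clustering performance |
|---|---|
| below $L/n$ | every estimator misclassifies $\Omega(n)$ nodes |
| between $L/n$ and $\sqrt L$ | $\Theta(L/\mathrm{SNR})$ errors by exhaustive search; low-degree polynomials cannot even detect the clusters |
| between $\sqrt L$ and $L$ | $\Theta(L/\mathrm{SNR})$ errors, attained in polynomial time |
| above $L$ | exact recovery in polynomial time |

There are two main contributions. The first is an algorithm showing that arbitrary clusters can be recovered at the same computational threshold as random ones. It never chooses layer weights, and different parts of a cluster may be held together by different layers. When $L=n$, it can handle layers with only $\sqrt n\,\mathrm{polylog}\,n$ edges each. The second is the error floor $L/\mathrm{SNR}$. In block models with informative layers, the optimal error decays exponentially in the SNR. With arbitrary clusters and unknown weights it decays only inversely, because $L$ weights can be fitted to the noise.

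Sec. II discusses earlier work, and Sec. III defines the model and the SNR. Sec. IV states the theorems, Sec. V gives the algorithm, and Sec. VI concludes. All proofs are in the supplementary material.

## II. Related Work

Most guarantees for multilayer clustering assume a stochastic block model (SBM). Huang, Weng and Feng [3] estimate optimal convex weights under multilayer block models. Paul and Chen [4] obtain exponential minimax rates, and Gong, Huang and Li [5] obtain sharp thresholds for a bounded number of layers. For many layers of degree $d$, the bias-adjusted spectral method of Lei and Lin [6] is consistent when $d\sqrt L\gg\sqrt{\log n}$. Lei, Zhang and Zhu [7] show that this is optimal for low-degree polynomials, up to logarithms. The method of [6] is practical and loses fewer logarithms than ours, but it relies on the low rank of the expected layers and on a known number of clusters.

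Arbitrary clusters have mainly been studied in a single layer [2], [8], [9]. Makarychev, Makarychev and Vijayaraghavan [8] approximately recover clusters whose edge expansion exceeds the noise degree by a large factor. Bhaskara et al. [9] prove exact recovery by spectral bisection under degree and eigengap conditions. Applying these results to sparse layers requires first choosing weights. The semirandom constraint satisfaction problems of [10] show a related persistence of a computational threshold, but every constraint there carries a random sign. Here the diagonal blocks contain no randomness at all.

Several tools are borrowed. Testing a partition by the homogeneity of its between-cluster blocks comes from [1], [2]. The matrix $Q$ in Sec. V is the standard spectral certificate for random 3-tensors [11], [12]. Minimizing the norm of a pseudo-expectation comes from list-decodable learning [13]. Lemma 2 combines the embedding theorem of Arora, Rao and Vazirani [14] with the integral method for Sylvester equations [15]. Theorem 1(b) extends the lower bound of [7] to all signal strengths by the standard calculation in [16].

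## III. Multilayer Graph Model and Signal-to-Noise Ratio

### A. Multilayer graph model

The layers are symmetric weight matrices $W^{(1)},\dots,W^{(L)}$ on a set $V$ of $n$ nodes. The nodes are partitioned into $K\ge2$ clusters $\mathcal C_k$ of sizes $n_k$.

For an array $F=(F^{(\ell)})_{\ell\le L}$ of matrices, we regard each entry $F_{uv}$ as a vector in $\mathbb R^L$. Thus $a^TFb\in\mathbb R^L$. We write
$$F(I,J)=\mathbf 1_I^TF\mathbf 1_J,\qquad F^w=\sum_\ell w_\ell F^{(\ell)}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\circ$ the entrywise product. Misclassified nodes are counted under the best matching of cluster labels.

### B. Multilayer signal plus noise model

Within-cluster weights are arbitrary. In our upper bounds they may even be chosen after the noise is revealed. Under *block-wise identical noise*, nodes $u,v$ in different clusters satisfy
$$W_{uv}=t+\xi_{uv},$$
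where $t\in\mathbb R^L$ is the unknown vector of noise levels. The variables $\xi_{uv}^{(\ell)}$ are independent over layers and unordered pairs. They have mean zero, absolute value at most $1$, and variance at most $\rho\le1$. Bernoulli edges with probabilities $t^{(\ell)}\le\rho$ are an example. We call $d=n\rho$ the noise degree.

Throughout, $c>0$ is fixed, $n$ is large, and
$$n_k\ge cn,\qquad L\le n^2,\qquad d\sqrt L\ge\log n. \tag{1}$$
The last condition can always be met by increasing $\rho$. The letter $C$ denotes constants that depend only on $c$ and may change from line to line.

### C. Signal-to-noise ratio

Let $M_{uv}=W_{uv}-t$. Define
$$\gamma=\min_k\ \min_{\substack{T\subset\mathcal C_k\\ 0<|T|\le n_k/2}}\frac{\|M(T,\mathcal C_k\setminus T)\|}{|T|},\qquad \mathrm{SNR}=\frac{\gamma^2}{d}. \tag{2}$$
The margin $\gamma$ measures how far each cut inside a cluster is from a cut made of noise.

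To compare this with convex aggregation, let $w$ be a probability vector and $t^w=\langle w,t\rangle$. Let $\mathbf L_k^w$ be the Laplacian of $W^w$ on $\mathcal C_k$, and put
$$\mathrm{gap}(w)=\min_k\big(\lambda_2(\mathbf L_k^w)-n_kt^w\big).$$
Replace the noise by its mean. The aggregated Laplacian then has eigenvalue $nt^w$ on centered cluster-wise constant vectors. Its remaining nontrivial eigenvalues are $\lambda_j(\mathbf L_k^w)+(n-n_k)t^w$ for $j\ge2$. Hence $\mathrm{gap}(w)>0$ describes the reliable regime of SGC.

Since $W^w(T,\mathcal C_k\setminus T)\ge\lambda_2(\mathbf L_k^w)|T|(n_k-|T|)/n_k$, we have
$$\gamma\ \ge\ \max_w\frac{\mathrm{gap}(w)}{2\|w\|}. \tag{3}$$
A guarantee in terms of $\gamma$ therefore covers the best convex aggregation. It also covers negative weights, and weights that vary from cut to cut.

## IV. Performance Analysis of Clustering without Layer Weights

We establish three theorems. The first gives statistical and computational breakdown conditions. The second, our main result, matches them under block-wise identical noise. The third extends the threshold $\sqrt L$ to non-identical noise.

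### A. Breakdown conditions

**Theorem 1 (breakdown conditions).** *Let $c\le1/3$, $\rho\le1/2$ and $s\ge\log n$.*

*(a) Suppose $m=\lfloor\min\{n/4,\,L/(1200s)\}\rfloor\ge1$. For every estimator there is an instance on which it misclassifies at least $m/2$ nodes with probability at least $1/2-o(1)$. The instance has $K=2$, fixed nonnegative within-cluster weights, and Bernoulli$(\rho)$ noise in every layer. It admits convex weights $w$ with $\mathrm{gap}(w)\ge2\|w\|\sqrt{ds}$, so $\mathrm{SNR}\ge s$.*

*(b) Suppose $r\ge1$ and $s=o(\sqrt{L/r})$. There is a two-cluster multilayer SBM $\mathbb P$, with random labels and layer parameters, under which $\mathrm{SNR}\ge s$ with probability $1-o(1)$ and the following holds. If $\mathbb Q$ is the law of $L$ independent $G(n,\rho/2)$ graphs, every polynomial $f$ of degree at most $r$ in the edge indicators satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$
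*If also $s\ge CL/n$, any estimator that makes $o(n)$ errors with high probability yields, in polynomial additional time, a consistent test between $\mathbb P$ and $\mathbb Q$.*

Part (a) holds even if $K$ and $t$ are known. Its proof constructs one graph in which two different partitions both fit the model and are both reliable for suitable weights. A reliability test with freely chosen weights therefore cannot certify exact recovery below $\mathrm{SNR}\asymp L$.

Part (b), with $r$ polylogarithmic in $n$, is the usual evidence for a computational barrier at $\sqrt L$. It is a theorem about polynomials, not an unconditional lower bound for all efficient algorithms.

### B. Recovery under block-wise identical noise

**Theorem 2 (block-wise identical noise).** *There is $C=C(c)$ such that each of the following holds with probability at least $1-1/n$ over the noise.*

*(a) If $\mathrm{SNR}\ge C\sqrt L\log^7n$, the polynomial-time Algorithm 1 returns exactly $K$ clusters and misclassifies at most $CL/\mathrm{SNR}$ nodes. Its only inputs are the graph, $c$ and $\rho$.*

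*(b) Suppose a unit vector $w$, independent of the noise, is supplied. If the margin $\gamma_w$ of the single layer $W^w$ satisfies $\gamma_w^2/d\ge C\sqrt L\log^7n$, the clusters can be recovered exactly in polynomial time.*

*(c) If $\mathrm{SNR}\ge C(L/n+\log n+d^{-1}\log^2n)$, exhaustive search attains the conclusion of (a).*

Parts (a) and (c) match Theorem 1(a) up to a constant, with no logarithmic loss in the error. They give exact recovery once $\mathrm{SNR}>CL$. Part (b) applies to the instances of Theorem 1(a) whenever $s\ge C\sqrt L\log^7n$, so the errors on those instances are due entirely to not knowing $w$.

For example, suppose that all noise levels are of order $\rho$. Suppose also that the average of an unknown constant fraction of the layers has $\lambda_2(\mathbf L_k^w)\ge(1+\varepsilon)n_kt^w$ for all $k$, with $\varepsilon$ fixed. By (3), $\mathrm{SNR}=\Omega(dL)$, whatever the other layers do inside the clusters. Recovery is then efficient once $d\gg\log^7n/\sqrt L$, and there are $O(1/d)$ errors.

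### C. Recovery under block-wise non-identical noise

Here we assume randomness only at the boundary of one cluster. Let $U\subsetneq V$ with $|U|\ge cn$, and suppose
$$W_{uv}=t_v+\xi_{uv}\qquad(u\in U,\ v\notin U).$$
The variables $\xi$ are as in Sec. III-B, and each outside node has its own unknown vector $t_v\in\mathbb R^L$. All other edges are arbitrary. This includes noise levels that depend on the pair of clusters, as in [1].

Let $\mathcal T$ be the convex hull of the $t_v$, and put
$$\gamma_U=\min_{\substack{T\subset U\\0<|T|\le|U|/2}}\frac{\mathrm{dist}\big(W(T,U\setminus T),\ |T||U\setminus T|\,\mathcal T\big)}{|T|}.$$

**Theorem 3 (block-wise non-identical noise).** *For each $\varepsilon>0$ there is $C_\varepsilon=C(c,\varepsilon)$ such that the following holds with probability at least $1-1/n$. If $\gamma_U^2/d\ge C_\varepsilon\sqrt L\log^7n$, the polynomial-time procedure of Sec. V-E outputs at most $n^2$ sets, one of which differs from $U$ in at most $\varepsilon n$ nodes.*

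Several sets can satisfy this hypothesis in the same graph, so the output is a list. We do not claim the optimal error rate in this setting.

## V. SHORE: Sum-of-Squares Homogeneity Relaxation

The algorithm searches for cuts that look like noise in all layers at once. Any two balanced cuts separate a constant fraction of the same pairs. A cut that looks like noise must therefore have nearly the true noise levels, and by (2) it cannot substantially split a cluster. We carry out this reasoning inside a semidefinite relaxation.

### A. Input data

From the graph and the bounds $c$ and $\rho$, set
$$\sigma_0=C_0\,d\sqrt L\log^2n,\qquad\sigma=7\sigma_0,\qquad\Delta=2dL,$$
where $C_0$ is the absolute constant of Lemma 1.

### B. Joint homogeneity test

For an array $F$, define the symmetric matrices
$$Q(F)_{(u,v),(u',v')}=\langle F_{uv'},F_{u'v}\rangle,\qquad G(F)_{uu'}=\Big\langle\sum_vF_{uv},\sum_vF_{u'v}\Big\rangle .$$
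They satisfy
$$(a\otimes b)^TQ(F)(a\otimes b)=\|a^TFb\|^2,\qquad z^TG(F)z=\|z^TF\mathbf 1\|^2. \tag{4}$$

For the indicator $x$ of a set of $k$ nodes, define the fitted noise levels and the residual array by
$$\theta(x)=\frac{x^TW(\mathbf 1-x)}{k(n-k)},\qquad N_{uv}(x)=x_u(1-x_v)\big(W_{uv}-\theta(x)\big).$$
The test bounds $Q(N)$, $G(N)$ and $G(N^T)$. Their entries are polynomials of degree at most 8 in $x$.

### C. Semidefinite relaxation

A *pseudo-expectation of size $k$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 8 in $(x_u)_{u\in V}$ such that:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le4$;
- $\tilde{\mathbb E}$ vanishes on all multiples of $x_u^2-x_u$ and of $\sum_ux_u-k$ of degree at most 8.

Let $\mathcal P_k$ consist of those that satisfy
$$\tilde{\mathbb E}Q(N)\preceq\sigma I,\qquad \tilde{\mathbb E}G(N)_{uu'},\ \tilde{\mathbb E}G(N^T)_{uu'}\le\sigma+\Delta\,1_{\{u=u'\}}\quad\text{for all }u,u'. \tag{5}$$
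Let $\mathcal P$ be the convex hull of the sets $\mathcal P_k$ with $cn\le k\le(1-c)n$.

### D. Model order selection and refinement

**Algorithm 1 (SHORE).**

1. Maximize $\sum_{u,v}\hat D_{uv}$ over $\mathcal P$, where $\hat D_{uv}=\min\{1,\ \tilde{\mathbb E}(x_u-x_v)^2/c\}$.
2. For each $u$ with $|\{v:\hat D_{uv}\le1/8\}|\ge cn/2$, form $S_u=\{v:\hat D_{uv}\le1/4\}$. Keep a maximal subfamily whose pairwise intersections have fewer than $cn/2$ nodes.
3. For each kept set $S$, repeat $\lceil\log_2(2n)\rceil$ times: minimize $\|\tilde{\mathbb E}x-\mathbf 1_S\|_1$ over $\mathcal P$, and replace $S$ by $\{v:\tilde{\mathbb E}x_v>1/2\}$.
4. Assign each node lying in exactly one set to that set. Assign the remaining nodes arbitrarily.

### E. Variant for non-identical noise

For each $k\ge cn$, use
$$\theta_v(x)=\frac1k\sum_ux_uW_{uv},\qquad N'_{uv}(x)=x_u(1-x_v)\big(W_{uv}-\theta_v(x)\big).$$
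Minimize $\|\tilde{\mathbb E}x\|$ over pseudo-expectations of size $k$ with $\tilde{\mathbb E}Q(N')\preceq\sigma I$. If this is feasible, output $\{v:\tilde{\mathbb E}x_ux_v>\tilde{\mathbb E}x_u/2\}$ for every $u$.

### F. Computational complexity

Each optimization is a semidefinite program of size $n^{O(1)}$ with bounded variables. As is customary, we treat these programs as solved exactly. Algorithm 1 solves $O(K\log n)$ of them, and the variant solves at most $n$. The exponent is large, and no claim of practical speed is made.

## VI. Conclusion

With arbitrary clusters, not knowing the layer weights has two separate costs. Efficient recovery is possible at SNR of order $\sqrt L$, up to logarithms, which is where low-degree methods already fail for block models. Above that threshold, order $L/\mathrm{SNR}$ nodes remain undetermined in the worst case, and one algorithm attains this bound while selecting the number of clusters. Open problems include a practical algorithm with these guarantees, the optimal dependence on $K$, and the optimal error under non-identical noise.

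# Supplementary Material

## A. Proof of Theorem 1

**Part (a).** Split $V$ into $T,U_1,U_2$ with $|T|=m$ and $|U_i|\ge n/3$. In every layer, give weight $B$ to each pair inside one of the three parts. Join pairs from different parts independently with probability $\rho$. Conditionally on the edges between $T$ and $U_i$, this graph follows the model with partition $\Pi_i=\{U_i\cup T,\ U_{3-i}\}$.

Fix $i$ and let $Z=M(T,U_i)$. Its coordinates are independent centered binomials with variance $v\ge md/6$ and fourth moment at most $3v^2+v$. We claim that $\mathbb E(Z_\ell)_+^2\ge v/44$.

If $v\ge1/8$, Hölder's inequality gives
$$\mathbb E(Z_\ell)_+^2\ge\tfrac14(\mathbb E|Z_\ell|)^2\ge\frac{v^3}{4(3v^2+v)}\ge\frac v{44}.$$
If $v<1/8$, the binomial has mean below $1/4$. It equals $1$ with probability at least $3v/4$, and then $Z_\ell\ge3/4$. This proves the claim.

Both $L$ and $Lv$ tend to infinity. By Chebyshev's inequality, with probability $1-o(1)$,
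$$\|Z_+\|^2\ge Lv/50\ge Lmd/300 .$$
On this event take $w=Z_+/\|Z_+\|_1$.

On the cluster $U_i\cup T$, the quantity $\lambda_2(\mathbf L_k^w)-n_kt^w$ is the least eigenvalue on $\mathbf 1^\perp$ of the Laplacian of the signed graph $M^w$. As $B\to\infty$, it tends to the Rayleigh quotient of the centered vector that is constant on $T$ and on $U_i$. That quotient is
$$\langle w,Z\rangle\Big(\frac1m+\frac1{|U_i|}\Big)>\frac{\|w\|\,\|Z_+\|}{m}\ge2\|w\|\sqrt{ds}.$$
The corresponding quantity for the other cluster tends to infinity. There are finitely many outcomes, so one finite $B$ gives $\mathrm{gap}(w)\ge2\|w\|\sqrt{ds}$ throughout the event, for both values of $i$.

The partitions $\Pi_1$ and $\Pi_2$ differ in $m$ nodes, so every output is at distance at least $m/2$ from one of them. Thus for some $i$, with probability at least $1/2-o(1)$, the event above holds and the output is that far from $\Pi_i$. Fixing the edges between $T$ and $U_i$ at a suitable outcome gives the instance. ∎

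**Part (b).** Put $p=\rho/2$ and $\epsilon^2=90s/(npL)$. By (1), $\epsilon\le1$. Draw uniform signs $x\in\{\pm1\}^n$ and $\tau\in\{\pm1\}^L$. Join $u,v$ in layer $\ell$ with probability $p(1+\epsilon\tau_\ell x_ux_v)$. With probability $1-o(1)$, both clusters have at least $n/3$ nodes.

For a set $T$ in (2), let $h=|T|(n_k-|T|)\ge|T|n/6$. The variable $\langle\tau,M(T,\mathcal C_k\setminus T)\rangle$ has mean $2\epsilon pLh$ and variance at most $2pLh$. By Bernstein's inequality, it falls below $\epsilon pLh$ with probability at most
$$e^{-\epsilon^2pLh/5}\le n^{-3|T|}.$$
A union bound gives $\gamma\ge\epsilon pn\sqrt L/6$, and hence $\mathrm{SNR}\ge s$.

Expand $f$ in the $\mathbb Q$-orthonormal basis of products of standardized edge indicators. With $\lambda=\epsilon^2p/(1-p)$, Cauchy–Schwarz gives
$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\mathrm{Var}_{\mathbb Q}f}\le\sum_{1\le|\alpha|\le r}\lambda^{|\alpha|}\Big(\mathbb E\prod_{(u,v,\ell)\in\alpha}\tau_\ell x_ux_v\Big)^2,$$
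where $\alpha$ ranges over sets of triples with $u<v$. Every product of these signs has expectation $0$ or $1$. We may therefore drop the squares and allow repeated indices. Comparison with Gaussian moments bounds the sum by
$$\sum_{j=1}^r\frac{\lambda^j}{2^jj!}\,\mathbb E\Big(\sum_\ell\tau_\ell\Big)^j\,\mathbb E\Big(\sum_ux_u\Big)^{2j}\le\sum_{j=1}^r\big(\lambda n\sqrt{rL}\big)^j .$$
This is $o(1)$, because $\lambda n\sqrt{rL}\le180s\sqrt{r/L}$.

For the last assertion, consider the $2^{n+L}$ statistics
$$\sum_\ell\sum_{u<v}\tau'_\ell x'_ux'_v\big(W^{(\ell)}_{uv}-p\big).$$
Under either law, all are within $\epsilon pLn^2/10$ of their conditional means, except with probability $2^{n+L+1}e^{-\Omega(sn)}=o(1)$. Let $x'$ be the estimated labels, and maximize over $\tau'$ one layer at a time. The result is at most $\epsilon pLn^2/10$ under $\mathbb Q$, and at least $(2/5-o(1))\epsilon pLn^2$ under $\mathbb P$. ∎

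## B. Two lemmas used for Theorems 2 and 3

**Lemma 1 (noise bounds).** *Let $\Xi$ be an array of $L$ matrices with at most $n$ rows and columns, whose entries are independent noise variables as in Sec. III-B. For a large absolute constant $C_0$, with probability at least $1-n^{-3}$,*
$$\|Q(\Xi)\|\le\sigma_0,\qquad|G(\Xi)_{uu'}|,\ |G(\Xi^T)_{uu'}|\le\sigma_0+\Delta\,1_{\{u=u'\}}. \tag{S1}$$

*Proof.* We use the matrix Bernstein inequality [17] in the following form. Let $X_i$ be independent centered symmetric matrices of dimension at most $n^2$, with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le v$. Then $\|\sum X_i\|=O(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-20}$.

Apply this to the symmetric dilation of a layer, and to its row and column sums. It shows that $\|\Xi^{(\ell)}\|^2$ and each squared sum are at most $b=O(d\log n+\log^2n)$, each except with probability $n^{-20}$. We may thus replace by zero any layer's contribution to $Q$, or to an entry of $G$, that exceeds $b$ in norm. This changes the total means by at most $n^{-10}$ and does not increase second moments. By (1), $b\log n=O(d\sqrt L\log^2n)$.

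The contribution $Q_\ell$ of a layer $X=\Xi^{(\ell)}$ is $X\otimes X^T$ with its columns permuted. Hence
$$\|Q_\ell\|=\|X\|^2,\qquad Q_\ell^2=XX^T\otimes X^TX .$$
By independence, $\mathbb EQ_\ell$ is diagonal with entries at most $\rho$. Likewise $\mathbb EQ_\ell^2$ is diagonal, with entries
$$\sum_{i,j}\mathbb EX_{uj}^2X_{iv}^2\le d^2+\rho .$$
By (1), $\rho L\le d\sqrt L\le d^2L$. Bernstein's inequality over the layers now bounds $Q$.

An off-diagonal entry of $G$ has mean zero and variance at most $Ld^2$. A diagonal entry has mean at most $dL$ and variance at most $L(3d^2+d)$. The additional deviation $O(\sqrt{dL\log n})$ on the diagonal is at most $dL+O(\log n)$. Bernstein's inequality and a union bound finish the proof. ∎

A semimetric has *negative type* if it is a squared Euclidean distance. The next lemma rounds such a semimetric to one cut that works for every signed matrix at once. This is what removes the need for layer weights.

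**Lemma 2 (simultaneous rounding).** *Let $D$ be a semimetric of negative type on a set $U$ of $m\le n$ points, with $\bar D=m^{-2}\sum_{u,v}D_{uv}>0$. There is $T\subset U$ with $0<|T|\le m/2$ such that every real matrix $A$ satisfies*
$$|A(T,U\setminus T)|\le\frac{C\log^{5/2}n}{\bar D}\,|T|\,\|A\circ D\| .$$

*Proof.* The theorem of [14] provides $f:U\to\mathbb R$ with
$$|f_u-f_v|\le D_{uv},\qquad\sum_{u,v}|f_u-f_v|\ge\frac{m^2\bar D}{C\sqrt{\log n}}.$$
Let $\phi(\zeta)$ be the size of the smaller side of the cut $\{f>\zeta\}$. The last sum is at most $2m\int\phi$. Also $\int\phi\ge R$, where $R=\max f-\min f$.

Remove from $[\min f,\max f]$ all points within $R/(2m^2)$ of some $f_u$. This lowers $\int\phi$ by at most $R/2$, hence by at most half. On the remaining set, the function $\Phi(\zeta)=\sum_u|f_u-\zeta|^{-1}$ has integral at most $2m\log(2m^2)$. So some $\zeta$ satisfies
$$\Phi(\zeta)\le C\phi(\zeta)\log^{3/2}n/\bar D .$$
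Let $T$ be the smaller side of this cut, and put $\delta_u=|f_u-\zeta|$. For $u\in T$ and $v\notin T$, we have $D_{uv}\ge\delta_u+\delta_v$.

Set $\tau_u=(\log n)/\delta_u$. For such pairs,
$$\frac1{D_{uv}}=\int_0^\infty1_{\{\tau\le\tau_u\}}1_{\{\tau\le\tau_v\}}e^{-\tau D_{uv}}\,d\tau+\frac{e^{-\min(\tau_u,\tau_v)D_{uv}}}{D_{uv}} .$$
Gaussian kernels are positive semidefinite. The integral therefore defines a positive semidefinite matrix on $U\times U$, with trace $\Phi(\zeta)\log n$. This trace bounds the nuclear norm of each of its submatrices. The last term is at most $1/(n\delta_u)$, so its entries sum to at most $\Phi(\zeta)$.

Thus the matrix $(1/D_{uv})_{u\in T,v\notin T}$ has nuclear norm at most $\Phi(\zeta)(1+\log n)$. Its inner product with the corresponding block of $A\circ D$ is $A(T,U\setminus T)$. Duality of the nuclear and spectral norms gives the claim. ∎

We also record three properties of pseudo-expectations.

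- **(E1)** Cauchy–Schwarz holds for polynomials of degree at most 4. Hence $(\tilde{\mathbb E}\|f\|^2)^{1/2}$ is a seminorm on vectors of such polynomials.
- **(E2)** If $f$ has degree at most 4 and is $\{0,1\}$-valued on the cube, then $0\le\tilde{\mathbb E}f\le1$. Indeed, $f$ and $1-f$ equal their squares modulo the Boolean relations.
- **(E3)** If $Q(\Xi)\preceq\sigma I$ and $a,b$ are vectors of affine polynomials, then $\tilde{\mathbb E}\|a^T\Xi b\|^2\le\sigma\,\tilde{\mathbb E}[\|a\|^2\|b\|^2]$. By (4), the difference is a sum of squares.

Modulo the Boolean relations,
$$(x_u-x_z)^2+(x_z-x_v)^2-(x_u-x_v)^2=2\big[(x_u-x_z)(x_v-x_z)\big]^2 .$$
Therefore $\tilde{\mathbb E}[h^2(x_u-x_v)^2]$ is a semimetric of negative type for every affine $h$.

## C. Proof of Theorem 2 (a) and (b)

Assume that (S1) holds for the noise block between each cluster and its complement. The rest of the proof of (a) is deterministic.

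**Lemma 3 (the relaxation learns the noise levels).** *For each cluster $U$, evaluation at $\mathbf 1_U$ belongs to $\mathcal P$. Moreover, let $\tilde{\mathbb E}\in\mathcal P$, $Y_{uv}=\tilde{\mathbb E}[x_u(1-x_v)]$ and $\eta=9\sqrt\sigma/c^2$. For every unit vector $w$ and every $z\ge0$,*
$$\|M^w\circ Y\|\le\eta,\qquad|z^T(M^w\circ Y)\mathbf 1|,\ |\mathbf 1^T(M^w\circ Y)z|\le\sqrt\Delta\,\|z\|+\eta\|z\|_1. \tag{S2}$$

*Proof. Feasibility.* Let $\Xi$ be the noise block on $U\times U^c$, and let $\bar\xi\in\mathbb R^L$ be its average entry. Then $N(\mathbf 1_U)$ is $\Xi-\bar\xi\,\mathbf 1\mathbf 1^T$, padded with zeros. By (4),
$$\|\bar\xi\|\,\|\mathbf 1\mathbf 1^T\|\le\sqrt{\sigma_0},\qquad\|\Xi^{\bar\xi}\|\le\sqrt{\sigma_0}\,\|\bar\xi\| .$$
Expanding $\sum_\ell N^{(\ell)}\otimes N^{(\ell)T}$ therefore gives four terms, each of norm at most $\sigma_0$.

The row sums of $N$ are those of $\Xi$ minus their average. So an entry of $G(N)$ differs from that of $G(\Xi)$ by two row averages and the overall average of $G(\Xi)$. For large $n$, each of these is at most $\sigma_0+\Delta/(cn)\le2\sigma_0$ in absolute value. Columns are treated in the same way. This proves (5).

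*Noise levels.* The bounds (S2) are convex in $Y$, so we may assume $\tilde{\mathbb E}\in\mathcal P_k$. Let $U$ be a smallest cluster, of size $m\le n/2$, with noise block $\Xi$. The number of pairs separated by both $x$ and $U$ is
$$q(x)=\sum_{u\in U,\,v\notin U}\big[x_u(1-x_v)+(1-x_u)x_v\big].$$
Summing $N$ over these pairs gives the polynomial identity
$$q\,(\theta-t)=x_U^T\Xi(\mathbf 1-x)_{U^c}+(\mathbf 1-x)_U^T\Xi x_{U^c}-N(U,U^c)-N(U^c,U).$$
By (E3) and (5), each term on the right has seminorm at most $n\sqrt\sigma$. Hence
$$\tilde{\mathbb E}\big[q^2\|\theta-t\|^2\big]\le16\sigma n^2. \tag{S3}$$

We next bound $q$ from below. It is unchanged by $x\mapsto\mathbf 1-x$, so for this step we may assume $k\le n/2$. Let $a=\sum_{u\in U}x_u$ and $h=\min(k,m)\ge cn$. Modulo the size constraint,
$$q=\frac{h^2}2+2\Big(a-\frac h2\Big)^2+(n-k-m)\,a+|k-m|\,(h-a).$$
Here $h-a$ equals either $\sum_{u\notin U}x_u$ or $\sum_{u\in U}(1-x_u)$. So, modulo the constraints, $q-h^2/2$ is a sum of squares of affine polynomials. It follows that $\tilde{\mathbb E}[q^2f^2]\ge(h^4/4)\,\tilde{\mathbb E}f^2$ for every quadratic $f$. With (S3), this gives
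$$\big(\tilde{\mathbb E}\|\theta-t\|^2\big)^{1/2}\le\frac{8\sqrt\sigma}{c^2n}. \tag{S4}$$

*Conclusion.* Write
$$M^w\circ Y=\tilde{\mathbb E}N^w+R,\qquad R_{uv}=\tilde{\mathbb E}\big[x_u(1-x_v)\langle w,\theta-t\rangle\big].$$
By (S4), $|R_{uv}|\le8\sqrt\sigma/(c^2n)$. By (4), (5) and (E1),
$$\|\tilde{\mathbb E}N^w\|\le\sqrt\sigma,\qquad|z^T(\tilde{\mathbb E}N^w)\mathbf 1|^2\le\Delta\|z\|^2+\sigma\|z\|_1^2,$$
and likewise for the transpose. Adding the bounds proves (S2). ∎

**Model order selection.** Take the optimizer in Step 1, and let $D=Y+Y^T$. Then $\|M^w\circ D\|\le2\eta$ for all unit $w$. Apply Lemma 2 inside a cluster on which $D$ is not identically zero. The cut does not depend on $w$, so we may take the supremum over $w$ and use (2). This yields
$$\bar D\le C\eta\log^{5/2}n/\gamma\le C\big(\sqrt L\log^7n/\mathrm{SNR}\big)^{1/2}.$$

With a large enough constant in the theorem, the sum of $\hat D_{uv}$ over ordered within-cluster pairs is at most $\beta n^2$, where $\beta=c^2/576$. The average of the $K$ evaluations at the clusters is feasible, and has $\hat D=1$ on all between-cluster pairs. By optimality, the sum of $1-\hat D_{uv}$ over between-cluster pairs is therefore also at most $\beta n^2$.

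The function $\hat D$ is a semimetric. Let $B_u$ be its ball of radius $1/8$ around $u$, and suppose $|B_u|\ge cn/2$. The set $S_u$ has diameter at most $1/2$, so it contains at most $2\beta n^2$ ordered between-cluster pairs.

Let $U$ be the cluster with the largest share of $S_u$. There are at least $|S_u||S_u\setminus U|$ such pairs, so $|S_u\setminus U|\le4\beta n/c$. In particular, $|B_u\cap U|\ge cn/4$. Every node of $U\setminus S_u$ is at distance at least $1/8$ from all of $B_u\cap U$, so $|U\setminus S_u|\le32\beta n/c$. Altogether,
$$|S_u\,\triangle\,U|\le cn/16. \tag{S5}$$

Conversely, each cluster $U$ contains a node $u$ with $\sum_{v\in U}\hat D_{uv}\le\beta n/c$. Then $|U\setminus B_u|\le8\beta n/c$, so $S_u$ is formed and satisfies (S5) for this cluster. Sets near the same cluster share at least $7cn/8$ nodes, and sets near different clusters share at most $cn/8$. Step 2 thus keeps exactly one set per cluster.

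**Lemma 4 (contraction).** *Let $\tilde{\mathbb E}\in\mathcal P$, let $g=\tilde{\mathbb E}x-\mathbf 1_{\mathcal C_k}$, and suppose $e=\|g\|_1\le cn/8$. For every cluster $U$,*
$$|\{u\in U:|g_u|\ge1/2\}|\le\frac{C\Delta}{\gamma^2}+\frac{C\eta\log n}{\gamma}\,e .$$

*Proof.* The vector $g$ has constant sign on $U$. Replacing it by $-g$ if necessary, assume $g\ge0$ on $U$.

Remove from $[1/4,1/2)$ the points within $1/(16n)$ of some $g_v$. The rest has measure at least $1/8$. Averaging over it gives $\zeta$ such that, with $\delta_v=|g_v-\zeta|$,
$$\Psi:=\sum_{v\in U}g_v/\delta_v\le16e\log(16n).$$
Let $T=\{u\in U:g_u>\zeta\}$. Then $|T|\le4e\le|U|/2$. It suffices to bound $|T|$, and we may assume $T\ne\emptyset$. By (2), there is a unit $w$ with $M^w(T,U\setminus T)\ge\gamma|T|$.

Define $H_{uv}=M^w_{uv}(g_u-g_v)$. Since $\tilde{\mathbb E}x_u-\tilde{\mathbb E}x_v=Y_{uv}-Y_{vu}$, the matrix $H$ is a signed sum of four matrices satisfying the bounds in (S2). Two come from $\tilde{\mathbb E}$, and two from evaluation at $\mathbf 1_{\mathcal C_k}$. In particular, $\|H\|\le4\eta$.

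For $u\in T$ and $v\in U\setminus T$, we have $g_u-g_v=\delta_u+\delta_v$, and so
$$M^w_{uv}=\frac{H_{uv}}{g_u}+H_{uv}\,\frac{g_v}{g_u(\delta_u+\delta_v)} . \tag{S6}$$

For the second term, put $\alpha_u=1/g_u$ on $T$ and $\alpha_u=g_u$ on $U\setminus T$. Then $\alpha_u^2\le64g_u$. The matrix with entries
$$\frac{\alpha_u\alpha_v}{\delta_u+\delta_v}=\int_0^\infty\alpha_u\exp(-\tau\delta_u)\,\alpha_v\exp(-\tau\delta_v)\,d\tau$$
is positive semidefinite, with trace at most $32\Psi$. The second term of (S6) therefore sums to at most $128\eta\Psi$ in absolute value.

For the first term, let $z_u=1/g_u$ on $T$ and $z_u=0$ elsewhere, so that $0\le z\le4\cdot\mathbf 1_T$. The first term sums to
$$z^TH\mathbf 1-z^TH\mathbf 1_T-z^TH\mathbf 1_{U^c}.$$
Put $\nu=\sqrt{\Delta|T|}+\eta|T|$. By (S2),
$$|z^TH\mathbf 1|\le16\nu,\qquad|z^TH\mathbf 1_T|\le16\eta|T| .$$
Let $Y^U=\mathbf 1_U\mathbf 1_{U^c}^T$, which also satisfies (S2). Then
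$$|z^TH\mathbf 1_{U^c}|=\big|\mathbf 1_T^T(M^w\circ Y^U)\mathbf 1-z^T(M^w\circ Y^U)g\big|\le\nu+8\eta e,$$
because $\|z\|\le8\sqrt e$ and $\|g\|\le\sqrt e$.

Combining the estimates,
$$\gamma|T|\le17\sqrt{\Delta|T|}+C\eta e\log n .$$
The inequality $17\sqrt{\Delta|T|}\le\gamma|T|/2+145\Delta/\gamma$ finishes the proof. ∎

**Part (a).** Let $e_j=|S\triangle\mathcal C_k|$ after $j$ rounds of Step 3. Evaluation at $\mathbf 1_{\mathcal C_k}$ is feasible, so the next minimizer has $\|g\|_1\le2e_j$. Every node misclassified after rounding has $|g_u|\ge1/2$. If $e_j\le cn/16$, summing Lemma 4 over the $K\le1/c$ clusters gives
$$e_{j+1}\le b+e_j/2,\qquad b=CK\Delta/\gamma^2 .$$
Since $\Delta/\gamma^2=2L/\mathrm{SNR}$ and $\sqrt L\le n$, the hypothesis ensures $b\le cn/32$. So (S5) propagates through all rounds.

After the last round, $e_j\le2b+1/2$. As $e_j$ is an integer, this implies $e_j\le4b$. Step 4 misclassifies at most $4Kb\le CL/\mathrm{SNR}$ nodes. ∎

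**Part (b).** By (4), each noise block satisfies $\|Q(\Xi^w)\|=\|\Xi^w\|^2\le\sigma_0$. Because $w$ is independent of the noise, Bernstein's inequality bounds every squared row and column sum of $\Xi^w$ by $O(d\log n+\log^2n)\le\sigma_0$. Thus (S1) holds for the single layer $W^w$ with $\Delta=0$. Run Algorithm 1 on this layer with the same $\sigma$ and with $\Delta=0$. The proof of (a) applies with $b=0$. ∎

## D. Proof of Theorem 2 (c)

Let $\kappa=C_1(\sqrt{\rho L}+\sqrt{d\log n}+\log n)$, where $C_1$ is a large absolute constant. Call $S$ *admissible* if $cn\le|S|\le(1-c)n$ and there is $\theta\in\mathbb R^L$ such that $F_{uv}=W_{uv}-\theta$ satisfies, for all $I\subset S$ and $J\subset S^c$,
$$\begin{aligned}\|F(I,J)\|&\le\kappa(|I|+|J|),\\ \|F(I,S^c)\|&\le2\sqrt{dL|I|}+\kappa|I|,\\ \|F(S,J)\|&\le2\sqrt{dL|J|}+\kappa|J|.\end{aligned} \tag{S7}$$
The estimator outputs a partition into as many admissible sets as possible.

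Talagrand's inequality [18] states the following for a supremum $Z$ of sums of independent centered terms bounded by $1$. If each sum has variance at most $v$, then $Z\le2\mathbb EZ+O(\sqrt{v\tau}+\tau)$ with probability at least $1-\exp(-\tau)$. Taking the supremum over unit vectors $w$, a sum of $h$ noise vectors therefore has norm at most
$$2\sqrt{\rho Lh}+O\big(\sqrt{\rho h\tau}+\tau\big).$$
Use $\tau=5j\log n$, with $j=|I|+|J|$, $|I|$ and $|J|$ in the three lines of (S7). A union bound shows that, with probability at least $1-1/n$, every cluster is admissible with $\theta=t$.

Now let $S$ be admissible. The lower bound on $q$ in Lemma 3 gives a rectangle of at least $c^2n^2/4$ pairs separated both by $S$ and by a cluster. Applying the first line of (S7) to both cuts gives $n\|\theta-t\|\le8\kappa/c^2$. Hence (S7) holds for $S$ with $M$ in place of $F$ and $9\kappa/c^2$ in place of $\kappa$.

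Let $S^*$ be the union of the clusters having most of their nodes in $S$, and put $e=|S\triangle S^*|$. For a cluster $U\subset S^*$, let $J=U\setminus S$. Then
$$M(U\cap S,J)=M(S,J)-M(S^*\setminus U,J)-M(S\setminus S^*,J)+M\big(S^*\setminus(S\cup U),J\big).$$
Bound the first term using $S$, the second using each cluster in $S^*\setminus U$, and the last two using $U$. By (2),
$$\gamma|J|\le C\big(\sqrt{dLe}+\kappa e\big).$$
Clusters outside $S^*$ are handled by taking complements. Sum over the clusters. The hypothesis makes $\gamma/\kappa$ a large constant, so $e\le CL/\mathrm{SNR}<cn/4$.

Consequently $S^*$ is nonempty, and disjoint admissible sets have disjoint sets $S^*$. An admissible partition thus has at most $K$ parts, and the true partition has $K$. Each part of the output is therefore within $CL/\mathrm{SNR}$ nodes of its own cluster. ∎

## E. Proof of Theorem 3

Let $k=|U|$, and assume (S1) for the noise block $\Xi$ on $U\times U^c$. On this block $N'(\mathbf 1_U)=P\Xi$, where $P$ is the projection orthogonal to the constants on $U$, and it is zero elsewhere. Since
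$$Q(P\Xi)=(P\otimes I)\,Q(\Xi)\,(P\otimes I),$$
evaluation at $\mathbf 1_U$ is feasible. For the minimizer $y=\tilde{\mathbb E}x$, first-order optimality gives
$$\sum_{u\in U}y_u\ge\|y\|^2\ge k^2/n\ge c^2n. \tag{S8}$$

Put $h=n^{-1}\sum_{o\notin U}x_o$. Modulo the size constraint, $h=n^{-1}\sum_{v\in U}(1-x_v)$. For $u,v\in U$, define
$$Y_{uv}=\tilde{\mathbb E}\big[h^2x_u(1-x_v)\big],\qquad Z_{uv}=\frac1n\sum_{o\notin U}\tilde{\mathbb E}\big[h\,x_ox_u(1-x_v)\big]\,t_o .$$
By (E2), the coefficients of the $t_o$ are nonnegative, and they sum to $Y_{uv}$. Hence, with $D=Y+Y^T$, there are $\Theta_{uv}\in\mathcal T$ such that $Z+Z^T=\Theta\circ D$.

For $v\in U$, the definition of $N'$ gives
$$nh(1-x_v)\theta_v=(1-x_v)\sum_{o\notin U}x_o(t_o+\xi_{vo})-\sum_{o\notin U}N'_{ov}.$$
Therefore, for unit vectors $a,b$ supported on $U$,
$$a^T(W\circ Y-Z)b=\tilde{\mathbb E}\big[h^2\,a^TN'b\big]+\frac1n\tilde{\mathbb E}\Big[h\,(a^Tx)\Big(\big(b\circ(\mathbf 1-x)\big)_U^T\,\Xi\,x_{U^c}-\mathbf 1_{U^c}^TN'b\Big)\Big].$$
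By (E2), $\tilde{\mathbb E}h^4\le1$ and $\tilde{\mathbb E}[h^2(a^Tx)^2]\le\|a\|_1^2\le n$. By (E3) and the constraint on $Q(N')$, each of the two terms in the inner difference has seminorm at most $\sqrt{\sigma n}$. Cauchy–Schwarz bounds the whole expression by $3\sqrt\sigma$ in norm. Thus
$$\|(W-\Theta)^w\circ D\|\le6\sqrt\sigma\qquad\text{for every unit }w .$$

The matrix $D_{uv}=\tilde{\mathbb E}[h^2(x_u-x_v)^2]$ is a semimetric of negative type, and averages of the $\Theta_{uv}$ lie in $\mathcal T$. Lemma 2 and the definition of $\gamma_U$ give
$$\bar D\le\delta:=C\sqrt\sigma\log^{5/2}n/\gamma_U .$$
Summing $Y_{uv}$ over $U\times U$, we obtain $\sum_{u\in U}\tilde{\mathbb E}[h^3x_u]\le\delta n$. All terms are nonnegative. By (S8), there is $u\in U$ with $y_u>0$ for which the functional $\tilde{\mathbb E}_uf=\tilde{\mathbb E}[x_uf]/y_u$ satisfies
$$\tilde{\mathbb E}_uh^3\le\delta/c^2 .$$

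Let $\alpha=\tilde{\mathbb E}_uh\ge0$. The polynomial $x_u(h-\alpha)^2(h+2\alpha)$ is a sum of squares modulo the Boolean relations. Taking its pseudo-expectation gives $\alpha^3\le\tilde{\mathbb E}_uh^3$.

Finally, $\|\tilde{\mathbb E}_ux-\mathbf 1_U\|_1=2n\alpha$. The set output for this $k$ and $u$ therefore differs from $U$ in at most $4n(\delta/c^2)^{1/3}$ nodes. This is at most $\varepsilon n$ when $C_\varepsilon$ is large enough. ∎
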